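# A short proof of strong convergence for the double-inertial proximal gradient method in convex bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai and Janngam recently proved that their double-inertial proximal gradient method with viscosity approximation (DIPGM-VA) converges strongly to the solution of a convex bilevel problem in a real Hilbert space. We give a short, self-contained proof of their theorem. For every ball centered at the solution, a single inequality shows that the iterates eventually enter the ball and remain there. The argument needs no preliminary boundedness step, no convergence lemma for real sequences, and no demiclosedness principle. It also shows that several restrictions on the parameters are unnecessary.

**Keywords:** convex bilevel optimization; double-inertial algorithm; forward–backward splitting; strong convergence; viscosity approximation

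**Mathematics Subject Classification:** 47H09, 47J25, 65K10, 90C25

## 1. Introduction

Convex models in learning and imaging often have many minimizers, and a second objective can be used to choose among them. In a real Hilbert space $H$, this leads to the bilevel problem

$$\min_{x\in S_*}\varphi(x),\qquad S_*:=\operatorname*{argmin}_{x\in H}\{f(x)+g(x)\}.\tag{1.1}$$

Here $f$ is smooth and convex, $g$ is convex but possibly nonsmooth, and $\varphi$ is smooth and strongly convex.

Forward–backward splitting [1] solves the lower-level problem, but it guarantees only weak convergence and takes no account of $\varphi$. Moudafi's viscosity method [2] addresses both issues by mixing in a contraction with a vanishing weight. Sabach and Shtern [3] applied this idea to (1.1). Inertial versions were developed by Shehu, Vuong, and Zemkoho [4] and by Duan and Zhang [5]. Suantai and Janngam [6] then introduced DIPGM-VA, which ends each iteration with two inertial corrections, and proved its strong convergence [6, Theorem 3.3].

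Proofs in this area usually begin by bounding the iterates. They then derive a recursion for the squared distance to the solution and apply Xu's lemma [7]. Since this distance need not decrease, they also use Maingé's index construction [8] or the subsequence criterion of Saejung and Yotkaew [9]. The proof in [6] takes the latter route. It further has to recover the residual of one forward–backward step from that of two consecutive steps, and it identifies weak cluster points through the NST-condition (I) and Condition (Z).

The closest general results are those for strongly quasinonexpansive sequences of mappings, such as the theorem of Aoyama and Kohsaka [10]. Aoyama [11] obtained short proofs for Halpern-type schemes by reduction to such theorems, and May [12, Theorem 4.2] handled small errors by comparison with an unperturbed sequence. These reductions leave the main work inside the theorem being invoked. More recently, Barros et al. [13] treated Halpern iterations in $\mathbb R^n$ using another scalar lemma with a subsequence hypothesis.

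Our approach starts from the usual boundedness argument, which shows that a sufficiently large ball around the solution is invariant. We show that *every* ball around the solution is eventually invariant, with an inward margin whose sum diverges. This is already strong convergence. The contributions are as follows:

(i) We prove [6, Theorem 3.3] in full, using only the textbook facts (F1)–(F4) below.

(ii) We confine the analysis to the first forward–backward step. The second such step, the relaxation, and both inertial terms are handled together by the triangle inequality.

(iii) The same proof covers a wider range of parameters and gives an error bound when the inertial tolerance does not vanish.

The individual devices have precedents. Lemma 2.1 is standard. The closing argument, in which a sequence crosses a threshold and stays below it, appears in May's proof of Xu's lemma [12, Lemma 2.6]. Dividing the residual by the vanishing weight, as in (3.3), is a device we recall from work on split fixed-point problems, for example [14], where it is used to verify the hypothesis of Xu's lemma. The simplification here comes from applying these devices to the truncated distance $\max\{\|x_n-x^*\|,\varepsilon\}$ before anything is known about boundedness.

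Section 2 states the background facts and proves the forward–backward estimates. Section 3 presents the algorithm and the convergence proof, and Section 4 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto a nonempty closed convex set $C\subset H$. For a proper, lower semicontinuous, convex function $g\colon H\to(-\infty,\infty]$ and $c>0$, set

$$\operatorname{prox}_{cg}(u):=\operatorname*{argmin}_{y\in H}\Big\{g(y)+\frac1{2c}\|y-u\|^2\Big\},$$

$$\partial g(y):=\{\xi\in H: g(x)\ge g(y)+\langle \xi,x-y\rangle\text{ for all }x\in H\}.$$

In this section, $g$ is such a function, $f\colon H\to\mathbb R$ is convex with an $L_f$-Lipschitz gradient, $L_f>0$, and $\Psi:=f+g$. The following facts can be found in [15].

**(F1)** Every bounded sequence in $H$ has a weakly convergent subsequence. Every lower semicontinuous convex function on $H$ is weakly lower semicontinuous.

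**(F2)** The operator $\partial g$ is monotone. We have $y=\operatorname{prox}_{cg}(u)$ if and only if $(u-y)/c\in\partial g(y)$. A point $p$ minimizes $\Psi$ if and only if $-\nabla f(p)\in\partial g(p)$.

**(F3)** (Baillon–Haddad) For all $u,v\in H$,
$$\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge \frac1{L_f}\|\nabla f(u)-\nabla f(v)\|^2.$$

**(F4)** If $\varphi\colon H\to\mathbb R$ is differentiable and $\sigma$-strongly convex, then
$$\langle\nabla\varphi(u)-\nabla\varphi(v),u-v\rangle\ge\sigma\|u-v\|^2\quad\text{for all }u,v\in H.$$
Such a function has exactly one minimizer $p$ on each nonempty closed convex set $C$. This point satisfies $\langle\nabla\varphi(p),x-p\rangle\ge0$ for all $x\in C$ or, equivalently, $p=P_C(p-s\nabla\varphi(p))$ for any $s>0$.

We need one lemma, which concerns a single forward–backward step.

**Lemma 2.1.** *Let $p\in S_*$, $w\in H$, $c>0$, and $y=\operatorname{prox}_{cg}(w-c\nabla f(w))$. Then*

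$$\|y-p\|^2+\Big(1-\frac{cL_f}2\Big)\|w-y\|^2\le\|w-p\|^2,\tag{2.1}$$

$$\Psi(y)-\Psi(p)\le\Big(\frac1c+L_f\Big)\|w-y\|\,\|y-p\|.\tag{2.2}$$

*Proof.* By (F2), $\xi:=(w-y)/c-\nabla f(w)\in\partial g(y)$ and $-\nabla f(p)\in\partial g(p)$. Put $d:=\nabla f(w)-\nabla f(p)$. Monotonicity of $\partial g$, (F3), and completion of the square give

$$\frac1c\langle w-y,y-p\rangle\ge\langle d,w-p\rangle-\langle d,w-y\rangle\ge\frac{\|d\|^2}{L_f}-\|d\|\,\|w-y\|\ge-\frac{L_f}4\|w-y\|^2 .$$

Substitution into $\|w-p\|^2=\|y-p\|^2+2\langle w-y,y-p\rangle+\|w-y\|^2$ proves (2.1). The vector $\xi+\nabla f(y)$ is a subgradient of $\Psi$ at $y$ with norm at most $(1/c+L_f)\|w-y\|$, which proves (2.2). □

## 3. Main results

We work under the assumptions of [6].

**(A1)** The convex function $f\colon H\to\mathbb R$ has an $L_f$-Lipschitz gradient, with $L_f>0$, and $g\colon H\to(-\infty,\infty]$ is convex, proper, and lower semicontinuous.

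**(A2)** The function $\varphi\colon H\to\mathbb R$ is $\sigma$-strongly convex, with $\sigma>0$, and has an $L_\varphi$-Lipschitz gradient.

---

**Algorithm 1** (DIPGM-VA, Suantai and Janngam [6])

**Initialization:** Take $s>0$, sequences $\alpha_n,\gamma_n\in(0,1)$, $\tau_n\ge0$, and $c_n\in(0,2/L_f)$, and bounded sequences $\mu_n,\rho_n>0$. Write $T_n:=\operatorname{prox}_{c_ng}(I-c_n\nabla f)$. Start from any $x_1\in H$, with $z_{-1}=z_0=x_1$, and repeat the following for $n\ge1$.

**Step 1.** Set
$$w_n=(1-\alpha_n)x_n+\alpha_n(I-s\nabla\varphi)(x_n),\qquad y_n=T_nw_n,\qquad z_n=(1-\gamma_n)x_n+\gamma_nT_ny_n.$$

**Step 2.** Reading a quotient with zero denominator as $+\infty$, set
$$\theta_n=\min\Big\{\mu_n,\frac{\alpha_n\tau_n}{\|z_n-z_{n-1}\|}\Big\},\qquad \delta_n=-\min\Big\{\rho_n,\frac{\alpha_n\tau_n}{\|z_{n-1}-z_{n-2}\|}\Big\},$$
$$x_{n+1}=z_n+\theta_n(z_n-z_{n-1})+\delta_n(z_{n-1}-z_{n-2}).$$

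---

**Remark 3.1.** *Each inertial term has norm at most $\alpha_n\tau_n$, so $\|x_{n+1}-z_n\|\le2\alpha_n\tau_n$. We use no other property of these terms.*

The following is the main theorem of [6].

**Theorem 3.2.** *Assume (A1), (A2), and $S_*\ne\emptyset$. In Algorithm 1, let $s\in(0,2/(L_\varphi+\sigma))$ and $c_n\to c\in(0,2/L_f)$, and assume that*

*(C1) $\tau_n\to0$;*

*(C2) $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

*(C3) $0<\underline\gamma\le\gamma_n\le\bar\gamma<1$ for some constants $\underline\gamma,\bar\gamma$.*

*Then $\{x_n\}$ converges in norm to the unique solution $x^*$ of (1.1), and $x^*=P_{S_*}(I-s\nabla\varphi)(x^*)$.*

*Proof.* The set $S_*$ is a sublevel set of $\Psi$, so it is closed and convex. By (F4), Problem (1.1) has a unique solution $x^*$, which satisfies the stated projection identity and

$$\langle\nabla\varphi(x^*),x^*-x\rangle\le0\quad\text{for all }x\in S_*.\tag{3.1}$$

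The assumptions on $c_n$ give $\inf_n c_n>0$ and $\kappa:=\inf_n(1-c_nL_f/2)>0$. Put $\lambda_n:=s\alpha_n$, so that $w_n=x_n-\lambda_n\nabla\varphi(x_n)$ and $\lambda_n\to0$. Fix $\varepsilon>0$ and define

$$R_n:=\max\{\|x_n-x^*\|,\varepsilon\}.$$

**Step 1: An inward estimate.** We claim that

$$\|y_n-x^*\|\le\Big(1-\frac{\sigma\lambda_n}2\Big)R_n\quad\text{for all sufficiently large }n.\tag{3.2}$$

By (A2), $\|\nabla\varphi(x_n)\|\le MR_n$ with $M:=L_\varphi+\|\nabla\varphi(x^*)\|/\varepsilon$. Consider only $n$ so large that $2\sigma\lambda_n\le1$ and $2M^2\lambda_n\le\sigma$. By (2.1) and the strong monotonicity in (F4),

$$\begin{aligned}
\|y_n-x^*\|^2+\kappa\|w_n-y_n\|^2
&\le\|x_n-x^*-\lambda_n\nabla\varphi(x_n)\|^2\\
&\le(1-2\sigma\lambda_n)\|x_n-x^*\|^2+\lambda_n^2M^2R_n^2+2\lambda_n\langle\nabla\varphi(x^*),x^*-x_n\rangle\\
&\le\Big(1-\frac{3\sigma\lambda_n}2\Big)R_n^2+2\lambda_n\langle\nabla\varphi(x^*),x^*-x_n\rangle .
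\end{aligned}$$

Suppose that the inequality in (3.2) fails on an infinite set $J$ of such indices. For $n\in J$ we have $\|y_n-x^*\|^2\ge(1-\sigma\lambda_n)R_n^2$, and hence

$$\frac\sigma2R_n^2+\frac\kappa{\lambda_n}\|w_n-y_n\|^2\le2\langle\nabla\varphi(x^*),x^*-x_n\rangle.\tag{3.3}$$

The right-hand side is at most $2\|\nabla\varphi(x^*)\|R_n$, so $R_n\le4\|\nabla\varphi(x^*)\|/\sigma$ on $J$. Since $\lambda_n\to0$, it follows from (3.3) that $w_n-y_n\to0$ along $J$. Also, $\|x_n-w_n\|\le\lambda_nMR_n\to0$ along $J$.

By (F1), there is therefore a point $q$ such that $x_n\rightharpoonup q$ and $y_n\rightharpoonup q$ along a subsequence of $J$. Along this subsequence, (F1) and (2.2) give $\Psi(q)\le\liminf\Psi(y_n)\le\Psi(x^*)$, so $q\in S_*$. Passing to the limit in (3.3), and using $R_n\ge\varepsilon$ and (3.1), we obtain

$$\frac\sigma2\varepsilon^2\le2\langle\nabla\varphi(x^*),x^*-q\rangle\le0.$$

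This contradiction proves (3.2).

**Step 2: The iterates enter the ball and stay there.** By (2.1), $\|T_ny_n-x^*\|\le\|y_n-x^*\|$. Put $\eta:=\underline\gamma\sigma s\varepsilon/4$, and choose $N$ so that (3.2) holds and $2\tau_n\le\eta$ for all $n\ge N$. For these $n$, Remark 3.1 and the triangle inequality give

$$\|x_{n+1}-x^*\|\le(1-\gamma_n)R_n+\gamma_n\Big(1-\frac{\sigma s\alpha_n}2\Big)R_n+2\alpha_n\tau_n\le R_n-\eta\alpha_n.\tag{3.4}$$

While $\|x_n-x^*\|>\varepsilon$, this distance thus drops by at least $\eta\alpha_n$ at each step. Since $\sum_n\alpha_n=\infty$, some $m\ge N$ satisfies $\|x_m-x^*\|\le\varepsilon$. Then $R_m=\varepsilon$, and (3.4) yields $\|x_n-x^*\|\le\varepsilon$ for all $n\ge m$ by induction. As $\varepsilon>0$ was arbitrary, $x_n\to x^*$. □

**Remark 3.3.** *The proof does not use the upper bound on $s$, the constant $\bar\gamma$, or the boundedness of $\{\mu_n\}$ and $\{\rho_n\}$. It uses the convergence of $\{c_n\}$ only to obtain $0<\inf_nc_n\le\sup_nc_n<2/L_f$. Theorem 3.2 therefore holds for all step sizes satisfying these bounds, every $s>0$, and all $\gamma_n\in[\underline\gamma,1]$. In particular, $I-s\nabla\varphi$ need not be a contraction.*

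**Remark 3.4.** *Step 1 of the proof does not use (C1). If (C1) is replaced by $\bar\tau:=\limsup_n\tau_n<\infty$, then (3.4) still holds for large $n$ whenever $0<\eta<\underline\gamma\sigma s\varepsilon/2-2\bar\tau$. Step 2 then gives*

$$\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{4\bar\tau}{\underline\gamma\,\sigma s}.$$

## 4. Conclusions

The strong convergence of DIPGM-VA follows from the inward estimate (3.2) and the triangle inequality. At any large index where that estimate fails, (3.3) supplies a bound on the iterate, a small residual, and the inequality that leads to a contradiction. This removes the separate boundedness proof, the squared-distance recursion for the full iteration, and the scalar lemmas of [7–9]. Working with the first forward–backward step avoids the analysis of the two-step residual in [6], and (2.2) replaces the NST-condition (I), Condition (Z), and the demiclosedness principle.

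The weak compactness argument gives no explicit value for the index $N$. A natural next question is what rates (3.3) and (3.4) yield under an error bound for the lower-level problem.
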